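# Pessimistic Q-Learning for Offline Reinforcement Learning without Burn-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free algorithms for offline reinforcement learning read the data once and store only value estimates, but their known guarantees are optimal only at high accuracy. For a finite-horizon Markov decision process with $S$ states, $A$ actions, horizon $H$ and single-policy concentrability coefficient $C^\star$, variance-reduced pessimistic Q-learning finds an $\varepsilon$-optimal policy from $\widetilde O(H^4SC^\star/\varepsilon^2+H^5SC^\star/\varepsilon)$ samples. This is minimax optimal for $\varepsilon\le 1/H$. We give a single-pass algorithm with $O(SAH)$ memory and linear running time that needs only $\widetilde O(H^4SC^\star_{\rm clip}/\varepsilon^2)$ samples for every $\varepsilon\in(0,H]$, where $C^\star_{\rm clip}\le C^\star$ is the clipped concentrability coefficient. The guarantee follows from a variance-dependent bound and extends to discounted problems. The algorithm keeps reference values at all time scales, and the analysis rests on an entropy version of the law of total variance.

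## 1 Introduction

In offline reinforcement learning (RL), the learner receives trajectories collected by a behavior policy and must return a good policy without further interaction. The data may cover only part of the state-action space. The standard remedy is pessimism, which means acting on lower confidence bounds (LCBs) for the values. It then suffices that the data cover one optimal policy.

For model-based methods, the sample complexity of this problem is known at every accuracy level (Li et al., 2024). These methods keep an empirical transition kernel, which can have $S^2AH$ entries, or else need repeated access to the data. Shi et al. (2022) showed that a variance-reduced form of pessimistic Q-learning is also minimax optimal, with one pass and $O(SAH)$ memory. Their bound is optimal only after a burn-in of order $H^6SC^\star$ samples, whereas model-based methods are optimal from order $H^2SC^\star$ on. They asked whether model-free algorithms can be optimal for a wider range of accuracies. We show that they can be optimal for the whole range.

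| Algorithm | Type | Sample complexity | Optimal $\varepsilon$-range |
|---|---|---|---|
| PEVI-Adv (Xie et al., 2021) | model-based | $\frac{H^4SC^\star}{\varepsilon^2}+\frac{H^{6.5}SC^\star}{\varepsilon}$ | $(0,H^{-2.5}]$ |
| VI-LCB (Li et al., 2024) | model-based | $\frac{H^4SC^\star_{\rm clip}}{\varepsilon^2}$ | $(0,H]$ |
| LCB-Q-Advantage (Shi et al., 2022) | model-free | $\frac{H^4SC^\star}{\varepsilon^2}+\frac{H^5SC^\star}{\varepsilon}$ | $(0,H^{-1}]$ |
| **LCB-Q-Multiscale (this work)** | **model-free** | $\frac{H^4SC^\star_{\rm clip}}{\varepsilon^2}$ | $(0,H]$ |
| lower bound (Li et al., 2024) | n/a | $\frac{H^4SC^\star_{\rm clip}}{\varepsilon^2}$ | n/a |

*Table 1: Number of transitions needed for an $\varepsilon$-optimal policy, up to logarithmic factors.*

### 1.1 Main contributions

Consider a non-stationary Markov decision process (MDP) and a dataset of $K$ episodes, that is, $T=KH$ transitions.

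- **No burn-in.** We propose LCB-Q-Multiscale, which makes one pass over the episodes with $O(SAH)$ memory and $O(T)$ operations. Up to logarithmic factors, its suboptimality is at most
$$\sqrt{\frac{H^4SC^\star_{\rm clip}}{T}}+\frac{H^3SC^\star_{\rm clip}}{T}.$$
This lowers the burn-in of Shi et al. (2022) by a factor of $H^4$, under a weaker coverage condition. To our knowledge, no earlier single-pass model-free offline algorithm is optimal for all $\varepsilon$.
- **Instance dependence.** The leading term can be replaced by the variance-dependent quantity that Yin and Wang (2021) obtained for a model-based method. The algorithm needs no knowledge of $\varepsilon$, the behavior policy or the concentrability coefficient.
- **Discounted MDPs.** With independent transitions, the same method needs $\widetilde O\big(SC^\star_{\rm clip}/((1-\gamma)^3\varepsilon^2)\big)$ samples for every $\varepsilon\le 1/(1-\gamma)$, using $O(SA\log T)$ memory.

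### 1.2 Related works

**Pessimism in offline RL.** Guarantees under single-policy coverage were developed for model-based methods by Jin et al. (2021), Rashidinejad et al. (2021), Xie et al. (2021), Yin and Wang (2021) and Li et al. (2024). The closest model-free results are those of Shi et al. (2022) and, for discounted MDPs, Yan et al. (2023). The latter is optimal for $\varepsilon\le 1-\gamma$ and also allows Markovian data. As in Shi et al. (2022), we use monotone value estimates and bound the final error by the average error along the optimal policy.

**Variance reduction.** Splitting the Bellman target into a reference and a remainder goes back to work such as Sidford et al. (2018) and Zhang et al. (2020). For discounted MDPs with a generative model, Jin et al. (2024) reached $\varepsilon\le(1-\gamma)^{-1/2}$ by truncating the value updates. Chen, Lu and Zhang (2026) reached the full range by combining slow updates with a dyadic decomposition of value differences. We take the idea of a dyadic decomposition from them.

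Their algorithm queries every state-action pair as often as it needs. Their variance bound uses optimistic iterates, which satisfy a Bellman inequality for every action. Neither is available to a pessimistic learner under partial coverage. We do not limit the speed of the updates, and we control the increments by a different argument (Lemmas 4 and 5).

**Confidence bounds from batch means.** Our LCB is a minimum of shrunken batch means. Such estimators were used for exploration in bandits by Cassel, Levy and Mansour (2025). Cassel and Rosenberg (2026) use a quantile version in online RL, with an analysis based on the inequality of Feige (2006). For us, the useful property is that the error does not depend on the range of the samples.

### 1.3 Notation and paper organization

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$, and we set $0/0=0$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides logarithms. Inequalities between vectors are entrywise. For a positive random variable $Y$, let
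$$\mathsf{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb E[Y]\log\mathbb E[Y].$$

Section 2 sets up the problem, Section 3 gives the algorithm and the theorems, and Section 4 proves the main theorem from five lemmas. Section 5 lists open questions. The appendices contain the remaining proofs.

## 2 Background and problem formulation

### 2.1 Tabular finite-horizon MDPs

The MDP has $S$ states, $A$ actions, horizon $H$ and initial distribution $\rho$. Taking action $a$ in state $s$ at step $h$ yields a deterministic reward $r_h(s,a)\in[0,1]$ and a next state drawn from the row vector $P_{h,s,a}$. We write $\mathsf{sd}_{h,s,a}(f)$ for the standard deviation of $f(s')$ when $s'\sim P_{h,s,a}$.

For a policy $\pi$, let $V_h^\pi(s)$ be the expected reward over steps $h,\dots,H$ starting from $s$, with $V^\pi_{H+1}=0$. Let $V_1^\pi(\rho)=\mathbb E_{s\sim\rho}V_1^\pi(s)$, and let $d_h^\pi(s,a)$ be the probability that $\pi$ visits $(s,a)$ at step $h$. Fix a deterministic optimal policy $\pi^\star$, with values $V_h^\star$ and occupancies $d_h^\star$. For $a=\pi_h^\star(s)$, the Bellman equation reads
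$$V_h^\star(s)=r_h(s,a)+P_{h,s,a}V^\star_{h+1}.$$

### 2.2 Offline RL under single-policy concentrability

The dataset consists of $K$ independent episodes $(s_h^k,a_h^k,r_h^k)_{h\in[H]}$ generated by an unknown behavior policy $\mu$. The learner sees the episodes one at a time and cannot return to them. It seeks a policy $\widehat\pi$ with $V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le\varepsilon$. We count memory in stored scalars and time in arithmetic operations.

**Assumption 1** (clipped single-policy concentrability; Li et al., 2024). The following coefficient is finite:
$$C^\star_{\rm clip}:=\max_{h,s,a}\frac{\min\{d_h^\star(s,a),1/S\}}{d_h^\mu(s,a)}.$$

It is at most the usual coefficient $C^\star=\max_{h,s,a}d_h^\star(s,a)/d_h^\mu(s,a)$. We also use two finer quantities:
$$\Lambda:=\sum_{h,s,a}d_h^\star(s,a)\frac{\mathsf{sd}_{h,s,a}(V^\star_{h+1})}{\sqrt{d_h^\mu(s,a)}},\qquad \Gamma:=\sum_{h,s,a}\frac{d_h^\star(s,a)}{d_h^\mu(s,a)}.$$

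## 3 Multiscale pessimistic Q-learning: algorithm and theory

### 3.1 LCB-Q-Multiscale: a reference at every time scale

A single-pass learner must estimate $P_{h,s,a}V_{h+1}$ while $V_{h+1}$ is still changing. An old reference value can be evaluated on many samples, but it may be far from the current value. A recent reference is close, but few samples have arrived since it was formed. We use references of all dyadic ages and estimate the differences between consecutive ones.

**Phases and rounds.** Given $\delta\in(0,1)$, set
$$\iota=\log\frac{5SAT}{\delta},\qquad g=\lceil13\iota\rceil,\qquad M=\min\{H,\lceil\iota\rceil\}.$$
If $K<2Mg$, return any policy. Otherwise let $J=2^L$ be the largest power of two with $MgJ\le K$. Then $1\le L\le2\iota$.

Split $[H]$ into $M$ intervals, called *segments*, each with at most $\lceil H/M\rceil$ steps. The segments are learned from last to first. Each has its own *phase* of $gJ$ fresh episodes, divided into *rounds* $t=0,\dots,J-1$ of $g$ episodes. The only purpose of the segments is to save a logarithmic factor in memory and time.

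Let $Q_h^t$ and $V_h^t$ be the estimates at the end of round $t$ of the phase that learns step $h$. Let $\widehat V_h=V_h^{J-1}$ and $\widehat V_{H+1}=0$. For $0\le t<J$, define the *targets*
$$U_h^t=\begin{cases}\widehat V_h,&\text{if $h=H+1$ or $h$ is the first step of a segment},\\ V_h^t,&\text{otherwise},\end{cases}$$
and set $U_h^t=0$ for $t<0$. In the phase that learns step $h$, the vector $U_{h+1}^t$ is known by the end of round $t$.

**References.** For $j\ge0$ and $u\in\mathbb Z$, define the block $I_{j,u}=\{u2^j,\dots,(u+1)2^j-1\}$. Round $t$ lies in the level-$j$ block with index $u_j(t)=\lfloor t/2^j\rfloor$. The references and their differences are
$$\overline U_h^{j,u}=2^{-j}\sum_{t\in I_{j,u}}U_h^t,\qquad D_h^{j,u}=\overline U_h^{j,u-2}-\overline U_h^{j+1,\lfloor u/2\rfloor-2}.\tag{1}$$
Since $\lfloor u_j(t)/2\rfloor=u_{j+1}(t)$ and $\overline U_h^{L,-2}=0$, the differences telescope:
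$$\sum_{j=0}^{L-1}D_h^{j,u_j(t)}=U_h^{t-2},\qquad 0\le t<J.\tag{2}$$

**Lower confidence bounds.** Let $0\le j<L$ and $1\le u<J/2^j$. The vector $D_{h+1}^{j,u}$ is known before block $I_{j,u-1}$ begins. Cut the episodes of that block into $g$ groups $G$, each of $2^j$ consecutive episodes, and set
$$\ell_h^{j,u}(s,a)=\min_G\frac{\sum_{k\in G}\mathbf 1\{(s_h^k,a_h^k)=(s,a)\}\,D_{h+1}^{j,u}(s_{h+1}^k)}{1+\sum_{k\in G}\mathbf 1\{(s_h^k,a_h^k)=(s,a)\}}.\tag{3}$$
This estimate of $P_{h,s,a}D_{h+1}^{j,u}$ is available throughout block $I_{j,u}$. When $u=0$ or $h=H$, we have $D_{h+1}^{j,u}=0$ and set $\ell_h^{j,u}=0$.

> **Algorithm 1: LCB-Q-Multiscale**
>
> Initialize $Q_h=0$ and $V_h=0$ for all $h$.
>
> For each segment from last to first, each round $t=0,\dots,J-1$, each episode of the round, and each step $h$ of the segment:
>
> 1. Read the transition $(s,a,r,s')$ at step $h$.
> 2. For each $0\le j<L$, add this transition to the running computation of $\ell_h^{j,u_j(t)+1}(s,a)$, unless the current level-$j$ block is the last one.
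> 3. Set $Q_h(s,a)\leftarrow\max\big\{Q_h(s,a),\ r+\sum_{j=0}^{L-1}\ell_h^{j,u_j(t)}(s,a)\big\}$.
> 4. Set $V_h(s)\leftarrow\max\{V_h(s),Q_h(s,a)\}$.
>
> Output $\widehat\pi_h(s)\in\arg\max_aQ_h(s,a)$.

By construction, $U_h^t$ is nondecreasing in $t$. In the definition of $D_h^{j,u}$, the second block lies entirely before the first, so $D_h^{j,u}\ge0$.

### 3.2 Theoretical guarantees for LCB-Q-Multiscale

**Theorem 1.** *Let $\delta\in(0,1)$ and suppose Assumption 1 holds. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\ \lesssim\ \Lambda\sqrt{\frac{\iota^3}{K}}+\frac{H\Gamma\iota^8}{K}\ \lesssim\ \sqrt{\frac{H^4SC^\star_{\rm clip}\,\iota^3}{T}}+\frac{H^3SC^\star_{\rm clip}\,\iota^8}{T}.\tag{4}$$
*The algorithm can be run in one pass with $O(SAH)$ memory and $O(T)$ operations, apart from $O(SAH)$ operations for initialization and output.*

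For $\varepsilon\le H$ we have $H^3/\varepsilon\le H^4/\varepsilon^2$. Hence
$$\widetilde O\left(\frac{H^4SC^\star_{\rm clip}}{\varepsilon^2}\right)$$
samples suffice for every $\varepsilon\in(0,H]$. This matches, up to logarithmic factors, the minimax lower bound of Li et al. (2024), which applies to algorithms with unlimited memory.

**Comparison with model-free approaches.** Theorem 2 of Shi et al. (2022) gives the bound $\sqrt{H^4SC^\star\iota^5/T}+H^5SC^\star\iota^4/T$, also with $O(SAH)$ memory and $O(T)$ time. The leading term of (4) is smaller by at least a factor of $\iota$. The second term saves a factor of $H^2$ at the price of $\iota^4$. The optimal range grows from $(0,1/H]$ to $(0,H]$.

**Comparison with model-based approaches.** The last bound in (4) gives the sample complexity of Li et al. (2024), up to logarithmic factors. Yin and Wang (2021) proved the bound $\widetilde O(\Lambda/\sqrt K+H^3/(Kd_{\min}))$, where $d_{\min}$ is the smallest positive value of $d_h^\mu(s,a)$. The first bound in (4) has the same leading term up to logarithmic factors, and its second term satisfies $H\Gamma\le H^2/d_{\min}$.

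### 3.3 Extension to discounted MDPs

Consider a $\gamma$-discounted MDP with kernel $P$ and deterministic rewards in $[0,1]$. The data are $T$ independent transitions $(s,a,r,s')$ with $(s,a)\sim d^\mu$. Define $C^\star_{\rm clip}$ as in Assumption 1, using the discounted occupancy
$$d^\star(s,a)=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}\,\mathbb P(s_h=s,a_h=a\mid s_1\sim\rho,\pi^\star).$$
Run Algorithm 1 with a single table $Q$ and a single phase, treating each transition as an episode (so $M=1$ and $K=T$). Use the targets $U^t=V^t$, and multiply the sum in line 3 by $\gamma$.

**Theorem 2.** *If $C^\star_{\rm clip}<\infty$, then with probability at least $1-\delta$ this algorithm returns a policy with*
$$V^\star(\rho)-V^{\widehat\pi}(\rho)\lesssim\sqrt{\frac{SC^\star_{\rm clip}\,\iota^2}{(1-\gamma)^3T}}+\frac{SC^\star_{\rm clip}\,\iota^7}{(1-\gamma)^2T}.$$
*It makes one pass and uses $O(SA\log T)$ memory.*

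For independent data, this extends the optimal range of Yan et al. (2023) from $(0,1-\gamma]$ to $(0,1/(1-\gamma)]$.

## 4 Analysis

This section proves (4). The lemmas are proved in Appendix B, and the resource bounds in Appendix C.

We first check the second inequality in (4). Assumption 1 gives $d_h^\star/d_h^\mu\le C^\star_{\rm clip}(1+Sd_h^\star)$, and $d_h^\star$ is supported on at most $S$ pairs. Also, along a trajectory of $\pi^\star$, the terms $r_h+V^\star_{h+1}(s_{h+1})-V_h^\star(s_h)$ are martingale differences whose sum lies in $[-H,H]$. Their variances therefore add up to at most $H^2$. These two facts and the Cauchy–Schwarz inequality give
$$\Gamma\le2HSC^\star_{\rm clip},\qquad\Lambda^2\le H^2\Gamma,\tag{5}$$
as required.

It remains to prove the first inequality. It is trivial when $K<2Mg$, because $\Gamma\ge1$. We assume $K\ge2Mg$ from now on.

**Lemma 1.** *With probability at least $1-\delta$, no triple $(h,s,a)$ with $d_h^\mu(s,a)=0$ is visited, and the following hold for every triple with $p=d_h^\mu(s,a)>0$.*

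*(a) For all $0\le j<L$ and $0\le u<J/2^j$, writing $\nu=P_{h,s,a}D_{h+1}^{j,u}$,*
$$0\le\nu-\ell_h^{j,u}(s,a)\le\min\left\{\nu,\ 2\,\mathsf{sd}_{h,s,a}(D_{h+1}^{j,u})\sqrt{\frac{\iota}{2^jp}}+\frac{8\nu\iota}{2^jp}\right\}.$$

*(b) In the phase that learns step $h$, any $\lceil1/p\rceil$ consecutive rounds contain a visit to $(s,a)$ at step $h$.*

Fix a dataset for which these statements hold. The rest of the argument is deterministic.

**Lemma 2.** *For all $h$ and $t<J$, we have $0\le U_h^t\le\widehat V_h\le V_h^{\widehat\pi}\le V_h^\star$.*

Let $\mathbb E^\star$ denote expectation over a trajectory $(s_h)$ of $\pi^\star$ with $s_1\sim\rho$, the dataset being fixed. We drop the action from the notation when it is $\pi_h^\star(s)$. Thus $P_{h,s}$, $\mathsf{sd}_{h,s}$ and $\mathsf{Ent}_{h,s}$ refer to the next-state distribution under that action, and $p_h(s)=d_h^\mu(s,\pi_h^\star(s))$.

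**Step 1: reducing to Bellman residuals.** For $h\in[H+1]$ and $t\in\mathbb Z$, define the error vectors
$$W_h^t=\begin{cases}H,&t<0,\\ V_h^\star-U_h^t,&0\le t<J,\\ 0,&t\ge J.\end{cases}$$
By Lemma 2, their entries lie in $[0,H]$ and are nonincreasing in $t$. Put
$$\Delta_h^t(s)=W_h^t(s)-P_{h,s}W_{h+1}^t,\qquad B^t=\sum_{h=1}^H\mathbb E^\star[\Delta_h^t(s_h)]_+,\qquad R=\sum_{t=0}^{J-1}B^t.$$
Outside $0\le t<J$, both $\Delta_h^t$ and $B^t$ vanish. For $0\le t<J$, Lemma 2 and telescoping give
$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le\mathbb E^\star W_1^t(s_1)=\sum_{h=1}^H\mathbb E^\star\Delta_h^t(s_h)\le B^t.$$
Averaging over $t$ yields
$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le R/J.\tag{6}$$

**Step 2: bounding residuals by increments.** The residual at a state is controlled by how much the increments of the target vary across next states.

**Lemma 3.** *If $p=p_h(s)>0$, then*
$$\sum_{t=0}^{J-1}[\Delta_h^t(s)]_+\le6\sqrt{\frac\iota p}\sum_{j=0}^{L-1}2^{-j/2}\sum_{t=0}^{J-1}\mathsf{sd}_{h,s}\big(U_{h+1}^t-U_{h+1}^{t-2^j}\big)+\frac{31L\iota H}{p}.$$

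**Step 3: passing from variance to entropy.** An increment over a short window is small on average, but it can be as large as $H$. The usual total-variance argument (Azar et al., 2013) pays for this range. We avoid the cost by noting that a large jump inside a short window also shows up in many longer windows. Let $\mathcal N=\{1,2,4,\dots,J\}$.

**Lemma 4.** *Let $x:\mathbb Z\to[0,H]$ be a random nondecreasing function, and set $y_n(t)=x(t)-x(t-n)+nH/J$. For every $m\in\mathcal N$,*
$$\sum_{t=0}^{J-1}\sqrt{\frac{\mathsf{Var}(y_m(t))}{m}}\le18\sqrt{LH\sum_{n\in\mathcal N}\sum_{t\in\mathbb Z}\mathsf{Ent}(y_n(t))}.$$

To apply the lemma, define
$$Y_{h,n}^t=W_h^{t-n}-W_h^t+\frac{nH}{J},\qquad\mathcal E_h(s)=\sum_{n\in\mathcal N}\sum_{t\in\mathbb Z}\mathsf{Ent}_{h,s}(Y_{h+1,n}^t).$$
For $0\le t<J$, the vector $U_{h+1}^t-U_{h+1}^{t-m}$ differs by a constant from $Y_{h+1,m}^t+\mathbf 1\{t<m\}V_{h+1}^\star$. Take $x(t)=H-W_{h+1}^t(s')$ with $s'\sim P_{h,s}$. The triangle inequality for standard deviations and Lemma 4 give
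$$2^{-j/2}\sum_{t=0}^{J-1}\mathsf{sd}_{h,s}\big(U_{h+1}^t-U_{h+1}^{t-2^j}\big)\le2^{j/2}\,\mathsf{sd}_{h,s}(V_{h+1}^\star)+18\sqrt{LH\mathcal E_h(s)}.\tag{7}$$

**Step 4: a law of total entropy.** Summed along the optimal policy, the entropies are bounded by the residuals. The range of the increments now enters only through a logarithm.

**Lemma 5.** *For all $n\in\mathcal N$ and $t\in\mathbb Z$,*
$$\sum_{h=1}^H\mathbb E^\star\,\mathsf{Ent}_{h,s_h}(Y_{h+1,n}^t)\le2\log(2J)\,(B^t+B^{t-n}).$$

Summing over $n$ and $t$ gives
$$\sum_{h=1}^H\mathbb E^\star\mathcal E_h(s_h)\le4(L+1)\log(2J)\,R\le12L^2R.\tag{8}$$

**Step 5: solving a self-bounding inequality.** Insert (7) into Lemma 3, apply $\mathbb E^\star$, and sum over $h$. Since $\sum_{j<L}2^{j/2}\le2.5\sqrt J$ and $\Gamma=\sum_h\mathbb E^\star[1/p_h(s_h)]$,
$$\begin{aligned}R&\le15\Lambda\sqrt{J\iota}+108\sqrt{L^3\iota H}\sum_{h=1}^H\mathbb E^\star\sqrt{\frac{\mathcal E_h(s_h)}{p_h(s_h)}}+31L\iota H\Gamma\\&\le15\Lambda\sqrt{J\iota}+108\sqrt{12L^5\iota H\Gamma R}+31L\iota H\Gamma.\end{aligned}$$
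The second line uses the Cauchy–Schwarz inequality and (8). Its middle term is at most $R/2+O(L^5\iota H\Gamma)$, and $R$ is finite. Hence $R\lesssim\Lambda\sqrt{J\iota}+L^5\iota H\Gamma$. With (6) and $L\le2\iota$, we obtain
$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\lesssim\Lambda\sqrt{\frac\iota J}+\frac{H\Gamma\iota^6}{J}.\tag{9}$$
Finally, $J>K/(2Mg)\gtrsim K/\iota^2$, which proves (4). ∎

## 5 Discussions

In tabular offline RL, restricting the learner to one pass and $O(SAH)$ memory costs at most logarithmic factors in minimax sample complexity, at any accuracy. Several questions remain. We have not optimized the logarithmic factors. In the discounted case there is no horizon to split into segments, and we do not know whether the factor $\log T$ in the memory can be removed. The proof also uses independent episodes from a fixed distribution, so a single Markovian trajectory and online exploration would require further ideas.

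## Appendix A. Technical lemmas

We use the following published inequalities.

**Feige's inequality** (Feige, 2006, Theorem 1). If $X_1,\dots,X_n$ are independent, nonnegative and have means at most $1$, then
$$\mathbb P\Big(\sum_iX_i<\sum_i\mathbb EX_i+1\Big)\ge\frac1{13}.$$

**One-sided Bernstein inequality** (Boucheron et al., 2013, Chapter 2). Let $Z_1,\dots,Z_n$ be independent with mean $0$ and variance $\sigma^2$, and suppose $Z_i\le b$. With probability at least $1-e^{-\iota}$,
$$\sum_iZ_i\le\sigma\sqrt{2n\iota}+\tfrac23b\iota.$$

**Chernoff bound.** If $n\sim\mathsf{Binomial}(m,p)$, then $\mathbb P(n\le mp/2)\le e^{-mp/8}$.

We also need an elementary fact. The function $y\log y$ has second derivative $1/y$. Taylor expansion around $\mathbb EY$ therefore shows that every bounded positive $Y$ satisfies
$$\mathbb E\frac{(Y-\mathbb EY)^2}{\max\{Y,\mathbb EY\}}\le2\,\mathsf{Ent}(Y).\tag{10}$$

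## Appendix B. Proof of main lemmas for LCB-Q-Multiscale (Theorem 1)

### B.1 Proof of Lemma 1

Triples of probability zero are almost surely never visited. Fix $(h,s,a,j,u)$ with $p>0$. Part (a) is trivial for $u=0$, so let $u\ge1$ and put $m=2^j$.

Condition on all episodes before block $I_{j,u-1}$. This fixes the vector $D=D_{h+1}^{j,u}\ge0$, together with its mean $\nu$ and standard deviation $\sigma$ under $P_{h,s,a}$. If $\nu=0$, the estimate is almost surely zero, so assume $\nu>0$.

The $g$ groups are independent. In each group, the number $n$ of visits to $(s,a)$ at step $h$ is $\mathsf{Binomial}(m,p)$. Given which episodes make these visits, the observed values $X_1,\dots,X_n$ of $D$ are i.i.d. and nonnegative, with mean $\nu$ and variance $\sigma^2$.

*Validity.* Feige's inequality applied to $X_i/\nu$ shows that $\sum_iX_i/(n+1)\le\nu$ with probability at least $1/13$. This also holds when $n=0$. So the minimum over the groups exceeds $\nu$ with probability at most $(12/13)^g\le e^{-\iota}$.

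*Accuracy.* The estimate is nonnegative, so its error is at most $\nu$. This proves the upper bound when $mp<8\iota$. Otherwise, apply the Chernoff bound to $n$ and Bernstein's inequality to $\nu-X_i\le\nu$. With probability at least $1-2e^{-\iota}$, a given group has $n\ge mp/2$ and
$$\nu-\frac{\sum_iX_i}{n+1}=\frac{\nu+\sum_i(\nu-X_i)}{n+1}\le\sigma\sqrt{\frac{2\iota}{n+1}}+\frac{2\nu\iota}{n+1}\le2\sigma\sqrt{\frac{\iota}{mp}}+\frac{4\nu\iota}{mp}.$$
Thus (a) fails for a given $(h,s,a,j,u)$ with probability at most $(2g+1)e^{-\iota}$.

*Visits.* A given run of $\lceil1/p\rceil$ rounds contains no visit with probability at most $(1-p)^{g/p}\le e^{-\iota}$.

For each triple there are at most $2J$ pairs $(j,u)$ and at most $J$ runs. The total failure probability is at most $SAH\cdot J(4g+3)e^{-\iota}\le5SATe^{-\iota}=\delta$. ∎

### B.2 Proof of Lemma 2

Monotonicity gives $0\le U_h^t\le\widehat V_h$, and optimality gives $V_h^{\widehat\pi}\le V_h^\star$. By Lemma 1(a) and (2), every value proposed for $Q_h(s,a)$ in line 3 is at most
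$$r_h(s,a)+P_{h,s,a}U_{h+1}^{t-2}\le r_h(s,a)+P_{h,s,a}\widehat V_{h+1}.$$
The initial value $0$ obeys the same bound. Hence, for $a=\widehat\pi_h(s)$,
$$\widehat V_h(s)=Q_h^{J-1}(s,a)\le r_h(s,a)+P_{h,s,a}\widehat V_{h+1}.$$
Backward induction from $\widehat V_{H+1}=0$ gives $\widehat V_h\le V_h^{\widehat\pi}$. ∎

### B.3 Proof of Lemma 3

Let $a=\pi_h^\star(s)$. Abbreviate $P=P_{h,s}$, $\mathsf{sd}=\mathsf{sd}_{h,s}$, $U^t=U_{h+1}^t$ and $D^{j,u}=D_{h+1}^{j,u}$. Define
$$\xi_{j,u}=PD^{j,u}-\ell_h^{j,u}(s,a)\ge0,\qquad q=\lceil1/p\rceil-1\le1/p.$$

**Step 1: the time since the last visit.** For $0\le t<J$, the Bellman equation gives
$$\Delta_h^t(s)=r_h(s,a)+PU^t-U_h^t(s).$$
Let $\tau=\tau(t)$ be the last round up to and including $t$ that visits $(s,a)$ at step $h$, with $\tau=-1$ if there is none. Lemma 1(b) gives $t-\tau\le q$.

If $\tau\ge0$, then line 3 and (2) give
$$U_h^t(s)\ge Q_h^\tau(s,a)\ge r_h(s,a)+PU^{\tau-2}-\sum_j\xi_{j,u_j(\tau)}.$$
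If $\tau=-1$, we use $U_h^t(s)\ge0$ and $U^{t-q-2}=0$ instead. In both cases,
$$[\Delta_h^t(s)]_+\le P(U^t-U^{t-q-2})+\mathbf 1\{\tau=-1\}+\mathbf 1\{\tau\ge0\}\sum_j\xi_{j,u_j(\tau)}.$$

Now sum over $t$. The first term telescopes to at most $(q+2)H$, and the second contributes at most $q$. At most $2^j+q$ rounds $t$ have $\tau(t)\in I_{j,u}$. Using both bounds in Lemma 1(a), we get
$$\begin{aligned}\sum_{t=0}^{J-1}[\Delta_h^t(s)]_+&\le\frac{4H}p+\sum_{j,u}(2^j+q)\,\xi_{j,u}\\&\le\frac{4H}p+\sum_{j,u}\left(2\sqrt{\frac{2^j\iota}{p}}\,\mathsf{sd}(D^{j,u})+\frac{9\iota}{p}PD^{j,u}\right).\end{aligned}\tag{11}$$

**Step 2: summing over blocks.** Fix $j$ and let
$$F^i=\overline U_{h+1}^{j,i}-\overline U_{h+1}^{j,i-1}=2^{-j}\sum_{t\in I_{j,i}}\big(U^t-U^{t-2^j}\big)\ge0.$$
This vanishes for $i<0$. A level-$(j+1)$ average is the mean of two level-$j$ averages, so (1) becomes
$$D^{j,u}=\begin{cases}F^{u-2}+\frac12F^{u-3},&u\text{ even},\\ F^{u-2}+F^{u-3}+\frac12F^{u-4},&u\text{ odd}.\end{cases}$$
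Each $F^i$ appears for at most three values of $u$, with coefficient at most $1$. Telescoping and the triangle inequality therefore give
$$\sum_uPD^{j,u}\le3H,\qquad\sum_u\mathsf{sd}(D^{j,u})\le3\cdot2^{-j}\sum_{t=0}^{J-1}\mathsf{sd}\big(U^t-U^{t-2^j}\big).$$
Substituting into (11) and using $4+27L\iota\le31L\iota$ proves the lemma. ∎

### B.4 Proof of Lemma 4

Write $\bar x(t)=\mathbb Ex(t)$ and $\bar y_n(t)=\mathbb Ey_n(t)$. Define
$$\chi_n(t)=\frac{(y_n(t)-\bar y_n(t))^2}{\max\{y_n(t),\bar y_n(t)\}},\qquad w(t)=\frac HJ+\sum_{n\in\mathcal N}\frac{\bar x(t+n)-\bar x(t-n)}{n}.$$

**Step 1: properties of the weights.** The weights $w(t)$ are deterministic. Since $\sum_t(\bar x(t+n)-\bar x(t-n))\le2nH$,
$$\sum_{t=0}^{J-1}w(t)\le H+2(L+1)H\le5LH.\tag{12}$$
Since $\bar x$ is nondecreasing,
$$\bar y_n(t')\le n\,w(t)\qquad\text{for }n\in\mathcal N\text{ and }t\le t'\le t+n.\tag{13}$$

**Step 2: a pathwise inequality.** We claim that every realization of $x$ satisfies
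$$\sum_{t=0}^{J-1}\frac{(y_m(t)-\bar y_m(t))^2}{m\,w(t)}\le32\sum_{n\in\mathcal N}\sum_{t'\in\mathbb Z}\chi_n(t').\tag{14}$$

Call $t$ *light* if $y_m(t)\le4mw(t)$, and *heavy* otherwise. By (13), the summand of a light $t$ is at most $4\chi_m(t)$. The light terms are thus covered by the terms with $n=m$ on the right.

For a heavy $t$, let $n=n(t)$ be the power of two with
$$2n\,w(t)<y_m(t)\le4n\,w(t).$$
Heaviness gives $n\ge2m$. The bounds $y_m(t)\le2H$ and $w(t)\ge H/J$ give $n<J$, so $n\in\mathcal N$. By (13) we have $0\le\bar y_m(t)\le y_m(t)$, so the summand of $t$ is at most
$$\frac{y_m(t)^2}{m\,w(t)}\le\frac{4n\,y_m(t)}{m}.$$
Charge the amount $8y_m(t)/m$ to each pair $(n,t')$ with $t\le t'\le t+n-m$. There are at least $n/2$ such pairs, so the charges cover the summand.

Now fix a pair $(n,t')$ that receives a charge from some $t$. The window $(t'-n,t']$ contains $(t-m,t]$. By monotonicity and (13),
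$$y_n(t')\ge y_m(t)>2n\,w(t)\ge2\bar y_n(t'),$$
and hence $\chi_n(t')\ge y_n(t')/4$.

Each $y_m(t)$ is the sum of the nonnegative increments $y_1(i)$ over $t-m<i\le t$, and each $i$ lies in at most $m$ such windows. The total charge to $(n,t')$ is therefore at most
$$\frac8m\sum_{t=t'-n+m}^{t'}y_m(t)\le8y_n(t')\le32\chi_n(t').$$
Only pairs with $n>m$ are charged, so (14) follows.

**Step 3: taking expectations.** By (14) and (10),
$$\sum_{t=0}^{J-1}\frac{\mathsf{Var}(y_m(t))}{m\,w(t)}\le64\sum_{n\in\mathcal N}\sum_{t\in\mathbb Z}\mathsf{Ent}(y_n(t)).$$
The Cauchy–Schwarz inequality and (12) finish the proof, since $\sqrt{5\cdot64}\le18$. ∎

### B.5 Proof of Lemma 5

For every $t\in\mathbb Z$, the vector $W_{H+1}^t$ is constant across states, and $W_1^t\ge W_{H+1}^t$. Telescoping gives
$$\sum_h\mathbb E^\star\Delta_h^t(s_h)=\mathbb E^\star\big[W_1^t(s_1)-W_{H+1}^t\big].$$
Together with the identity $|z|+z=2[z]_+$, this yields
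$$\mathbb E^\star\big|W_1^t(s_1)-W_{H+1}^t\big|+\sum_{h=1}^H\mathbb E^\star|\Delta_h^t(s_h)|=2B^t.\tag{15}$$

Fix $n$ and $t$, and write $Y_h=Y_{h,n}^t$. Its entries lie in $[H/J,2H]$. On this interval, the function $\phi(y)=y\log(Jy/H)-y$ is Lipschitz with constant $\log(2J)$. It differs from $y\log y$ by a linear function, so
$$\mathsf{Ent}_{h,s}(Y_{h+1})=P_{h,s}\phi(Y_{h+1})-\phi(P_{h,s}Y_{h+1}).$$
Summing along the trajectory gives
$$\begin{aligned}\sum_h\mathbb E^\star\mathsf{Ent}_{h,s_h}(Y_{h+1})&=\mathbb E^\star\big[\phi(Y_{H+1})-\phi(Y_1(s_1))\big]+\sum_h\mathbb E^\star\big[\phi(Y_h(s_h))-\phi(P_{h,s_h}Y_{h+1})\big]\\&\le\log(2J)\Big(\mathbb E^\star|Y_1(s_1)-Y_{H+1}|+\sum_h\mathbb E^\star|Y_h(s_h)-P_{h,s_h}Y_{h+1}|\Big).\end{aligned}$$
By definition,
$$Y_h(s)-P_{h,s}Y_{h+1}=\Delta_h^{t-n}(s)-\Delta_h^t(s),\qquad Y_1-Y_{H+1}=(W_1^{t-n}-W_{H+1}^{t-n})-(W_1^t-W_{H+1}^t).$$
The triangle inequality and (15), applied at $t$ and at $t-n$, prove the lemma. ∎

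## Appendix C. Memory and running time (Theorem 1)

The tables $Q_h$ and $V_h$ take $O(SAH)$ memory. The following records are needed only for the steps $h$ of the current segment.

**Estimates.** For each $(s,a,j)$, store:

- the index of the latest group that visited $(s,a)$;
- the count and the sum in that group;
- the minimum over the earlier groups of its block;
- the estimate produced by the preceding block.

A group without visits contributes $0$ to (3), and all contributions are nonnegative. The record can therefore be brought up to date at the next visit in $O(1)$ operations, however many groups have passed.

**References.** For each next state $s'$, let $\Sigma(t)=\sum_{t'<t}U_{h+1}^{t'}(s')$. By (1), the difference being sampled at level $j$ is determined by $\Sigma$ at the five most recent multiples of $2^j$. Store these values for each $j$, along with the round of the last refresh and the value of $\Sigma$ at that round. Refresh the record whenever it is read, and just before the target at $s'$ changes. Between refreshes the target is constant and $\Sigma$ is affine, so a refresh takes $O(1)$ operations per level.

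Each active step thus needs $O(SAL)$ memory and $O(L)$ operations per episode. If $H\ge\lceil\iota\rceil$, then $L\lceil H/M\rceil=O(H)$. This gives $O(SAH)$ memory and $O(T)$ operations.

If $H<\lceil\iota\rceil$, every segment is a single step. Then $U_{h+1}^t=\widehat V_{h+1}$ for $t\ge0$, and $D_{h+1}^{j,u}=\mathbf 1\{u\in\{2,3\}\}\widehat V_{h+1}$. In round $t$, only the levels with $1\le u_j(t)\le3$ need to be stored or updated. There are at most two of them, so the same bounds hold. ∎

## Appendix D. Proof of Theorem 2

Put $H=1/(1-\gamma)$ and drop the step index from all tables. The case $T<2g$ is trivial, because $SC^\star_{\rm clip}\ge1$. Otherwise Lemma 1 holds with the same proof. The argument of Lemma 2 gives
$$\widehat V(s)\le r(s,\widehat\pi(s))+\gamma P_{s,\widehat\pi(s)}\widehat V.$$
Iterating this inequality shows that $\widehat V\le V^{\widehat\pi}\le V^\star\le H$.

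Add an absorbing state $\dagger$ with zero reward, and set $V^\star(\dagger)=U^t(\dagger)=0$. At the other states, use the kernel $\widetilde P_{s,a}$ that moves to $\dagger$ with probability $1-\gamma$ and otherwise follows $P_{s,a}$. For any $D$ with $D(\dagger)=0$,
$$\widetilde P_{s,a}D=\gamma P_{s,a}D,\qquad\mathsf{Var}_{\widetilde P_{s,a}}(D)\ge\gamma^2\,\mathsf{Var}_{P_{s,a}}(D).$$
Hence $\gamma\ell^{j,u}$ satisfies Lemma 1(a) with $\widetilde P$ in place of $P$.

Define $W^t$, $\Delta^t$, $B^t$, $R$ and $\mathbb E^\star$ as in Section 4, using $\widetilde P$ and summing over all $h\ge1$. Residuals and entropies vanish at $\dagger$. The number $\zeta$ of steps before absorption is geometric with mean $H$, so all these sums converge absolutely.

Lemmas 3 and 4 apply unchanged. The telescoping identities behind (6) and Lemma 5 hold with $W^t(\dagger)=H\mathbf 1\{t<0\}$ in place of $W_{H+1}^t$. Consequently (9) holds with
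$$\Gamma=\mathbb E^\star\sum_{h=1}^{\zeta}\frac1{p(s_h)},\qquad\Lambda=\mathbb E^\star\sum_{h=1}^\zeta\sqrt{\frac{\mathsf{Var}_{\widetilde P_{s_h}}(V^\star)}{p(s_h)}},$$
where $p(s)=d^\mu(s,\pi^\star(s))$.

As in (5), $\Gamma=H\sum_{s,a}d^\star(s,a)/d^\mu(s,a)\le2HSC^\star_{\rm clip}$. The expected sum of the variances is at most the second moment of the total reward, which is at most $\mathbb E\zeta^2\le2H^2$. Thus $\Lambda^2\le2H^2\Gamma$. Substituting these bounds and $J>T/(2g)$ into (9) proves the stated inequality. The records of Appendix C take $O(SAL)=O(SA\log T)$ memory. ∎
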